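# Noise injection and the limits of local averaging in functional nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prediction at a new random curve by a weighted sum of the observed responses, for a regression function that is Hölder of order $\beta\le1$. With a Brownian covariate, the maximal risk of the functional Nadaraya–Watson estimator is at least of order $(\ln n)^{-\beta}$. We show that adding white noise to the new curve before smoothing lowers the risk to $(\ln n)^{-2\beta}$, and that no local average does better. The resulting estimator is fully data-driven. It is rate-optimal among local averages for a large class of log-concave designs, and consistent for every design. For Gaussian designs, we also determine the best rate attainable with signed weights of any prescribed $\ell^1$ norm. In the Brownian case, a linear smoother needs weights of $\ell^1$ norm at least $n^c$ to reach the minimax rate over Lipschitz functions.

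**Keywords:** Functional data analysis. Linear smoothers. Bandwidth selection. Log-concave measures.

## 1. Introduction

**1.1. Statistical model.** We observe $n\ge2$ independent copies $(X_i,Y_i)$ of a pair satisfying
$$Y=m(X)+\varepsilon .$$
The curve $X$ has law $\mu$ on a separable infinite-dimensional Hilbert space $\mathbb H$. The error is centred and independent of $X$, with variance $\sigma^2\in(0,\infty)$. For $\beta\in(0,1]$, let
$$\mathcal F_\beta=\{m:\ |m|\le1,\ |m(x)-m(x')|\le\|x-x'\|^\beta\ \text{for all }x,x'\}.$$

A *linear smoother* is an estimator $\widehat m(x)=\sum_iW^{(i)}(x)Y_i$ whose weights are functions of $x,X_1,\dots,X_n$. It is a *local average* if the weights are nonnegative and sum to one. The standard example is the Nadaraya–Watson estimator
$$\widehat m_r(x)=\frac{\sum_iK(\|X_i-x\|/r)\,Y_i}{\sum_iK(\|X_i-x\|/r)} .\tag{1}$$

We measure the error at an independent curve $X_0\sim\mu$, by
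$$\mathcal R(\widehat m,m)=\mathbb E\big[(\widehat m(X_0)-m(X_0))^2\big].$$
For $\Lambda\in[1,\infty]$, let $\mathcal R_n(\Lambda)$ be the infimum of $\sup_{m\in\mathcal F_\beta}\mathcal R(\widehat m,m)$ over the linear smoothers with $\sum_i|W^{(i)}|\le\Lambda$. These smoothers may use $\mu$, $\beta$ and $\sigma$.

**1.2. State of the art and motivation.** The estimator (1) is the basic tool of Ferraty and Vieu (2006). Chagny and Roche (2016) select its bandwidth locally and bound the risk at a fixed curve $x$ by a multiple of
$$\min_r\Big\{r^{2\beta}+\frac{\ln n}{n\varphi^x(r)}\Big\},\qquad\varphi^x(r)=\mathbb P(\|X-x\|\le r).\tag{2}$$
For a Gaussian curve with covariance eigenvalues $\lambda_j\asymp j^{-a}$, $a>1$, this is of order $(\ln n)^{-(a-1)\beta}$ at typical $x$. Small ball probabilities also govern the pointwise lower bounds of Mas (2012). Meister (2016) gives lower bounds for the integrated risk under least favourable designs.

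In their simulations, Chagny and Roche draw the target curve from $\mu$, so the quantity they measure is $\mathcal R$. This changes the problem, because $m$ can no longer be tailored to the target curve. Series estimators have been studied for such risks by Bertin and Klutchnikoff (2019), and Adcock, Maier and Parhi (2025) give general minimax bounds. For a known Gaussian design with $\lambda_j\asymp j^{-a}$ and $\beta=1$, Liu (2026) shows that the minimax rate is $(\ln n)^{-(a+1)}$ and attains it with a Hermite series.

For a bounded finite-dimensional design and $\beta\le1$, the weights in (1) are already rate-optimal (Györfi et al. 2002). We ask what happens for curves. *Are the Nadaraya–Watson weights the best nonnegative weights, and how much can be gained by allowing negative ones?* We know of no earlier result on either question.

**1.3. Contribution and overview.** For a Gaussian design with $\lambda_j\asymp j^{-a}$, the answers are as follows. Brownian motion corresponds to $a=2$.

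| Weights | Order of the maximal risk |
|---|---|
| Nadaraya–Watson or nearest neighbours | at least $(\ln n)^{-(a-1)\beta}$ |
| best local average | $(\ln n)^{-a\beta}$ |
| best with $\ell^1$ norm at most $\Lambda\le n$ | $(\ln n)^{-a\beta}(1+\ln\Lambda)^{-\beta}$ |
| best linear smoother | $(\ln n)^{-(a+1)\beta}$ |

The second rate is attained by adding white noise to the target curve and then smoothing with a Gaussian kernel. Section 2 defines this estimator. Section 3 selects its bandwidth and derives its rate for log-concave designs with general spectra. Section 4 contains the lower bound for (1) and our main result, Theorem 3, which gives the order of $\mathcal R_n(\Lambda)$ uniformly in $\Lambda$. Section 5 contains the proofs. We do not study numerical performance.

Several ingredients come from other fields.

- The defect of (1) is a form of hubness (Radovanović et al. 2010). It is related to the failure of the density theorem for Gaussian measures, discovered by Preiss (1981) and characterised by a spectral condition in arXiv:2612.15441.
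- Doubly stochastic normalisations of kernels have been used against high-dimensional noise (Landa et al. 2021) and against hubness (arXiv:2508.02538).
- Adding Gaussian noise and then conditioning on the result underlies stochastic localisation (Eldan 2013) and the proximal sampler (Lee et al. 2021).
- Our signed weights come from a generalised jackknife (Schucany and Sommers 1977).

## 2. Risk of the jittered estimator with fixed bandwidth

**2.1. Definition.** Identify $\mathbb H$ with $\ell^2$ through an orthonormal basis $(\psi_j)$. Let $g=(g_j)$ be a sequence of independent standard normal variables, independent of the data and of $X_0$. Although $g\notin\ell^2$, the series $\langle g,y\rangle$ converges almost surely for each $y\in\mathbb H$. For $h>0$, the *jittered estimator* is
$$\widetilde m_h(x)=\sum_{i=1}^n\widetilde W_h^{(i)}(x)Y_i,\qquad
\widetilde W^{(i)}_h(x)=\mathbb E_g\left[\frac{e^{-\|X_i-x\|^2/2h^2+\langle g,X_i-x\rangle/h}}{\sum_{k=1}^ne^{-\|X_k-x\|^2/2h^2+\langle g,X_k-x\rangle/h}}\right].\tag{3}$$
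Formally, the ratio is the Gaussian-kernel weight at the noisy curve $x+hg$. The weights depend only on the Gram matrix of the curves $X_i-x$, so the choice of basis is immaterial.

Let $\nu_h$ be the law of $hg$, and put $Z=X_0+hg$. By the Cameron–Martin formula, the law of $y+hg$ has density
$$L(y,z)=\exp\big(\langle z,y\rangle/h^2-\|y\|^2/2h^2\big)$$
with respect to $\nu_h$. The ratio in (3) is proportional to $L(X_i,x+hg)$. We set
$$\bar L(z)=\int L(y,z)\,\mu(dy),\qquad\ell=L/\bar L,\qquad\eta_n(h)=\mathbb E\big[\min\{1,\ell(X_0,Z)/n\}\big].$$

**2.2. Assumptions.** When $X$ is centred and square integrable, we use its Karhunen–Loève expansion $X=\sum_j\sqrt{\lambda_j}\,\xi_j\psi_j$, with $\lambda_1\ge\lambda_2\ge\cdots$. We write $\xi_j(x)=\langle x,\psi_j\rangle/\sqrt{\lambda_j}$, and $\Pi_d$ for the projection on $\psi_1,\dots,\psi_d$.

$(H_X)$ The curve $X$ is centred and square integrable, all $\lambda_j$ are positive, and $(\xi_1,\dots,\xi_d)$ has a log-concave density for every $d$.

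This covers nondegenerate Gaussian curves, but the scores need not be independent. We put
$$s_j=s_j(h)=\frac{\lambda_j}{\lambda_j+h^2},\qquad\bar I(h)=\frac12\sum_j\ln\Big(1+\frac{\lambda_j}{h^2}\Big).$$

**2.3. Upper bound for the risk.**

**Proposition 1.** *Assume $(H_X)$. For all $m\in\mathcal F_\beta$ and $h>0$,*
$$\mathcal R(\widetilde m_h,m)\le8h^{2\beta}+18(4+\sigma^2)\,\eta_n(h).\tag{4}$$
*Moreover, for all $t>0$,*
$$\eta_n(h)\le\mathbb P\Big(\sum_js_j\xi_j^2>t\Big)+\Big(\frac{e^{\bar I(h)+t}}n\Big)^{1/2}.\tag{5}$$

The proof shows that (4) remains true if the expectation in (3) is replaced by a single draw of $g$.

The bias term has the same form as in (2), but the variance term is far smaller. For Brownian motion, $\bar I(h)$ and $\sum_js_j$ are of order $h^{-1}$, whereas $-\ln\varphi^x(h)$ is of order $h^{-2}$.

The Gaussian case explains why noise helps. Draw $X_0$, and then draw a curve from $\mu$ reweighted by $e^{-\|y-X_0\|^2/2h^2}$. Its $j$-th score has variance $1-s_j(1-s_j)$. Thus the neighbours of a typical curve are smoother than typical curves, and a Hölder function can detect the difference. The jitter restores exactly the missing variance $s_j(1-s_j)$.

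## 3. Adaptive estimation

**3.1. Bandwidth selection.** The smoothing matrix has entries
$$\widetilde W_h^{(k)}(X_i)=\int\frac{L(X_i,z)L(X_k,z)}{\sum_{l=1}^nL(X_l,z)}\,\nu_h(dz),\tag{6}$$
so it is symmetric and doubly stochastic. Let $\tau(h)\le n$ be its trace, that is, the number of degrees of freedom of the smoother. With $\mathcal H_n=\{2^{-k}:k\ge0,\ 4^k\le n\}$, we select
$$\widehat h=\min\{h\in\mathcal H_n:\ \tau(h)\le nh^2\}.$$
This rule uses only the observed curves, so $\widetilde m_{\widehat h}$ is still a local average.

**3.2. Theoretical results.**

**Theorem 1.** *(i) Assume $(H_X)$. For every $m\in\mathcal F_\beta$,*
$$\mathcal R(\widetilde m_{\widehat h},m)\le C_\beta(1+\sigma^2)\min_{h\in\mathcal H_n}\Big\{h^{2\beta}+\frac{\eta_n(h)}{h^2}\Big\},$$
*where $C_\beta$ depends only on $\beta$.*

*(ii) For every law $\mu$ on $\mathbb H$ and every bounded Borel function $m$, $\mathcal R(\widetilde m_{\widehat h},m)\to0$.*

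Nearest neighbour rules do not have property (ii) (Cérou and Guyader 2006). Universally consistent rules of a different kind are given by Györfi and Weiss (2021).

**3.3. Rates of convergence.** Let
$$d(h)=\#\{j:\lambda_j\ge h^2\},\qquad I(h)=\frac12\sum_{j\le d(h)}\ln\frac{\lambda_j}{h^2}.$$
Define $h_n$ by $I(h_n)=\ln n$, and put $d_n=d(h_n)$. In rate–distortion theory, $h_n^2$ is the reverse water-filling level at rate $\ln n$.

We set $\gamma=1$ if $X$ is Gaussian and $\gamma=1/2$ otherwise, and consider the following condition.

$(H_\lambda)$ There are $a_0>1$ and $C>0$ such that $\lambda_k\le C(j/k)^{a_0}\lambda_j$ for all $j\le k$, and $\lambda_j\ge\exp(-Cj^\gamma)$ for all $j$.

It holds for $\lambda_j\asymp j^{-a}$, in which case $h_n^2\asymp(\ln n)^{-a}$ and $d_n\asymp\ln n$. For Gaussian curves it also holds for $\lambda_j=e^{-j}/j$, in which case $d_n\asymp\sqrt{\ln n}$. These are the two types of decay simulated by Chagny and Roche (2016).

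**Proposition 2.** *Assume $(H_X)$ and $(H_\lambda)$. For every $\beta\in(0,1]$,*
$$\sup_{m\in\mathcal F_\beta}\mathcal R(\widetilde m_{\widehat h},m)=O(h_n^{2\beta}).$$

## 4. Comparison with other weights

**4.1. The Nadaraya–Watson weights.** Let $N_x(r)$ be the number of sample curves in the closed ball $B(x,r)$.

$(H_K)$ The kernel $K$ is nonincreasing on $[0,1]$, and $c_K\mathbf 1_{[0,1]}\le K\le C_K\mathbf 1_{[0,1]}$ with $c_K>0$.

**Theorem 2.** *Let $X$ be centred Gaussian with $\lambda_j\asymp j^{-a}$, $a>1$. Assume $(H_K)$ and fix $\epsilon\in(0,1)$. There are $m\in\mathcal F_\beta$, $c>0$ and a closed set $A$ with $\mu(A)\ge1-\epsilon$ such that, for every $x\in A$,*
$$\liminf_{n\to\infty}\ (\ln n)^{(a-1)\beta}\,\mathbb E\big[(\widehat m_{\widehat r}(x)-m(x))^2\big]\ge c.$$
*Here $\widehat r=\widehat r_n(x)$ is any bandwidth with $N_x(\widehat r)\ge1$ that satisfies one of the following conditions:*

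*(a) it is a function of $x,X_1,\dots,X_n$;*

*(b) it is a function of $x$ and all the data, and $N_x(\widehat r)/(\ln n)^{(a-1)\beta}\to\infty$ in probability.*

By Fatou's lemma, $\mathcal R$ has a lower bound of the same order. Case (a) includes nearest neighbour rules.

*Remark 1.* Case (b) covers the rule of Chagny and Roche (2016), under their assumptions, whenever their grid makes (2) of order $(\ln n)^{-(a-1)\beta}$. By Lemma 4 below, this order is attainable at every $x\in A$. Their penalty at $\widehat r$ is a fixed multiple of $\ln n/N_x(\widehat r)$ and is at most the minimum of their criterion. The proof of their Theorem 1 bounds that minimum by (2), in order of probability, and (b) follows.

**4.2. Weights of prescribed norm.**

**Theorem 3.** *Let*
$$\rho_n(\Lambda)=\Big(\frac{h_n^2}{\min\{1+\ln\Lambda,\ d_n\}}\Big)^\beta .$$

*(i) Assume $(H_X)$ and $h_n\le1$. For every $\Lambda\in[1,\infty]$, $\mathcal R_n(\Lambda)\ge c\min\{\sigma^2,\rho_n(\Lambda)\}$, where $c>0$ is a universal constant.*

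*(ii) If moreover $X$ is Gaussian and $(H_\lambda)$ holds, there are $C$ and $n_0$ such that $\mathcal R_n(\Lambda)\le C\rho_n(\Lambda)$ for all $n\ge n_0$ and all $\Lambda\in[1,\infty]$.*

Taking $\Lambda=1$ in (i) shows that the rate of Proposition 2 is optimal among local averages, for every design covered by that proposition. Signed weights of bounded $\ell^1$ norm do not improve it.

For Gaussian designs satisfying $(H_\lambda)$, positivity costs a factor of exact order $d_n^\beta$. The best linear rate is reached if and only if $\ln\Lambda\gtrsim d_n$. When $\lambda_j\asymp j^{-a}$, this means $\Lambda\ge n^c$ for some $c>0$. For $\beta=1$, that best linear rate is the minimax rate of Liu (2026).

## 5. Proofs

**5.1. Preliminary results.** The first lemma is a truncation bound for importance sampling, in the manner of Chatterjee and Diaconis (2018).

**Lemma 1.** *Let $(\ell_i,\phi_i)_{i\le n}$ be i.i.d. with $\ell_i>0$, $\mathbb E\ell_i=1$, $|\phi_i|\le1$ and $\mathbb E[\ell_i\phi_i]=0$. Put $\eta=\mathbb E[\ell_1\min(1,\ell_1/n)]$. Then*
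$$\mathbb E\Big[\Big(\frac{\sum\ell_i\phi_i}{\sum\ell_i}\Big)^2\Big]\le9\eta,\qquad\mathbb P\Big(\sum\ell_i<\frac n2\Big)\le8\eta .$$

*Proof.* Let $\ell_i'=\ell_i\mathbf 1_{\{\ell_i\le n\}}$, $U=n^{-1}\sum\ell_i'\phi_i$ and $V=n^{-1}\sum\ell_i'$. Each of $U$ and $V-1$ has variance at most $\eta$, and mean at most $\eta\le1$ in absolute value. Their second moments are therefore at most $2\eta$. Markov's inequality gives the second claim.

With probability at least $1-n\mathbb P(\ell_1>n)\ge1-\eta$, no term is truncated. The ratio $Q\in[-1,1]$ in the first claim then satisfies $Q=U+(1-V)Q$, so $Q^2\le2U^2+2(1-V)^2$. ∎

For $m\in\mathcal F_\beta$ and $r>0$, the function $m_r(x)=\inf_y\{m(y)+r^{\beta-1}\|x-y\|\}$ satisfies
$$\operatorname{Lip}(m_r)\le r^{\beta-1},\qquad0\le m-m_r\le r^\beta.\tag{7}$$
This follows from $t^\beta\le r^\beta+r^{\beta-1}t$ for $t\ge0$.

**Lemma 2.** *Assume $(H_X)$. For $m\in\mathcal F_\beta$, let $u(Z)=\mathbb E[m(X_0)\mid Z]$. Then $\mathbb E[(m(X_0)-u(Z))^2]\le4h^{2\beta}$.*

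*Proof.* Given $Z_1,\dots,Z_d$, the density of $\Pi_dX_0$ is a log-concave function times $e^{-|y-z|^2/2h^2}$. Under such a density, a Lipschitz function $f$ has variance at most $h^2\operatorname{Lip}(f)^2$ (Brascamp and Lieb 1976). Predicting $m(X_0)$ by $\mathbb E[m_h(\Pi_dX_0)\mid Z_1,\dots,Z_d]$ and using (7), we get
$$\|m(X_0)-u(Z)\|_2\le h^\beta+h^{\beta-1}\Big(\sum_{j>d}\lambda_j\Big)^{1/2}+h^\beta .$$
Let $d\to\infty$. ∎

**5.2. Proof of Proposition 1.** Put $w_i=L(X_i,Z)/\sum_{k=1}^nL(X_k,Z)$. Given $Z$, the curves $X_1,\dots,X_n$ are i.i.d. with law $\mu$, and $X_0$ has law $\ell(y,Z)\mu(dy)$.

We apply Lemma 1 conditionally on $Z$, with $\ell_i=\ell(X_i,Z)$. The resulting $\eta$ has expectation $\eta_n(h)$. The choice $\phi_i=(m(X_i)-u(Z))/2$ controls the signal. The choice of independent random signs gives $\mathbb E\sum w_i^2\le9\eta_n(h)$. Hence
$$\mathbb E\Big[\Big(\sum_iw_iY_i-u(Z)\Big)^2\Big]\le9(4+\sigma^2)\eta_n(h).\tag{8}$$
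Since $\widetilde m_h(X_0)=\mathbb E_g\sum w_iY_i$, Lemma 2 and Jensen's inequality give (4).

For (5), let $L^*(z)=\exp(-\bar I(h)+\sum_js_jz_j^2/2h^2)$. This is the function $\bar L$ of the Gaussian law with the same covariance as $\mu$. Since $Z$ has density $\bar L$, we have $\mathbb E[L^*(Z)/\bar L(Z)]=1$. A Gaussian integration in each coordinate and Fatou's lemma give
$$\mathbb E\Big[\frac{L(X_0,Z)}{L^*(Z)}\,\Big|\,X_0=x\Big]=\int\frac{L(x,z)^2}{L^*(z)}\,\nu_h(dz)\le e^{\bar I(h)}\prod_j\frac{e^{s_j\xi_j(x)^2/(1+s_j)}}{\sqrt{1+s_j}} .$$
This is at most $e^{\bar I(h)+t}$ when $\sum s_j\xi_j(x)^2\le t$. On that event, use
$$\min(1,\ell/n)\le n^{-1/2}(L/L^*)^{1/2}(L^*/\bar L)^{1/2}$$
and the Cauchy–Schwarz inequality. ∎

**5.3. Proof of Theorem 1.** We may assume $|m|\le1$ in both parts.

• **Step 1. Exchangeability.** Fix $h$. Write $L_i=L(X_i,\cdot)$ and $v_i=L_i/\sum_{k=0}^nL_k$ for $0\le i\le n$. Inside expectations, $v_i$ is evaluated at $Z$. Let $\tau^+(h)$ be the trace of the matrix (6) built from all $n+1$ curves.

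Put $S=\sum_{i\ge1}L_i$ and $S_2=\sum_{i\ge1}L_i^2\le S^2$. Then
$$|\tau^+(h)-\tau(h)|=\Big|\int L_0\,\frac{L_0-S_2/S}{L_0+S}\,d\nu_h\Big|\le1.\tag{9}$$

If $\Phi(X_0,\dots,X_n,z)\ge0$ is symmetric in the curves, then
$$\mathbb E\,\Phi(X_0,\dots,X_n,Z)=\mathbb E\int\Phi L_0\,d\nu_h=\frac1{n+1}\,\mathbb E\int\Phi\sum_{k=0}^nL_k\,d\nu_h .$$
Let $\Omega$ be an event that depends symmetrically on $X_0,\dots,X_n$, and let $F\ge0$. The last identity yields
$$\mathbb E\Big[\mathbf 1_\Omega\sum_{i=0}^nv_iF(X_i,Z)\Big]=\mathbb E[\mathbf 1_\Omega F(X_0,Z)],\tag{10}$$
$$\mathbb E\Big[\mathbf 1_\Omega\sum_{i=0}^nv_i^2\Big]=\frac{\mathbb E[\mathbf 1_\Omega\tau^+(h)]}{n+1}=\mathbb E[\mathbf 1_\Omega v_0].\tag{11}$$
In particular, for all measurable $f$ and $u$, (10) gives
$$\mathbb E\sum_iv_i\big(f(X_i)-f(X_0)\big)^2\le4\,\mathbb E\big[(f(X_0)-u(Z))^2\big].\tag{12}$$

• **Step 2. Decomposition of the risk.** Put $\Delta_i=m(X_i)-m(X_0)$ and $D_h=\sum_iv_i\Delta_i^2$. For $i\ge1$ we have $v_i=(1-v_0)w_i$. Given the curves and $g$, the mean square of $\sum w_iY_i-m(X_0)$ is therefore at most
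$$\sum_{i\ge1}w_i\Delta_i^2+\sigma^2\sum_{i\ge1}w_i^2\le D_h+4v_0+\sigma^2\Big(\sum_{i\ge0}v_i^2+2v_0\Big).$$

By (9), the event $\{\widehat h=h\}$ is contained in the symmetric event $\Omega_h=\{\tau^+(h)\le nh^2+1\}$. Since $nh^2\ge1$ on $\mathcal H_n$, the quantities in (11) are at most $2h^2$ for $\Omega=\Omega_h$.

Fix $h_*\in\mathcal H_n$. On $\{\widehat h>h_*\}$, the conditional risk is at most $4+\sigma^2$. To bound the probability of this event, note that
$$v_0\le\min\{1,2\ell(X_0,Z)/n\}+\mathbf 1_{\{\sum_{i\ge1}\ell(X_i,Z)<n/2\}} .$$
Lemma 1 gives $\mathbb Ev_0\le10\eta_n(h)$. Applied with $n-1$ in place of $n$, this shows that $\mathbb E\tau(h)/n\le10\eta_{n-1}(h)\le20\eta_n(h)$. By Markov's inequality, $\mathbb P(\widehat h>h_*)\le20\eta_n(h_*)/h_*^2$.

Summing over the dyadic grid, we obtain
$$\mathcal R(\widetilde m_{\widehat h},m)\le\sum_{h\le h_*}\mathbb E\big[\mathbf 1_{\{\widehat h=h\}}D_h\big]+C(1+\sigma^2)\Big(h_*^2+\frac{\eta_n(h_*)}{h_*^2}\Big).\tag{13}$$
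Under $(H_X)$, (12) and Lemma 2 give $\mathbb ED_h\le16h^{2\beta}$. This proves (i).

• **Step 3. Arbitrary designs.** Condition on the curves and let $J$ be uniform on $\{1,\dots,n\}$. Then
$$\tau(h)/n=\mathbb E\sum_i\mathbb P(J=i\mid X_J+hg)^2 .$$
Increasing $h$ amounts to adding independent noise, so $\tau$ is nonincreasing by Jensen's inequality.

Let $h^+$ be the least $h\in\mathcal H_n$ for which $\Omega_h$ occurs. It is symmetric in the $n+1$ curves, and $h^+\le\widehat h$. By (9),
$$\tau(2h^+)\le\tau(h^+)\le n(h^+)^2+2\le n(2h^+)^2 .$$
Hence $\widehat h\in\{h^+,2h^+\}$. Applying (10) with $\Omega=\{h^+\in\{h,h/2\}\}$ gives, for every measurable $e$,
$$\sum_h\mathbb E\Big[\mathbf 1_{\{\widehat h=h\}}\sum_iv_i\,e(X_i)^2\Big]\le2\|e\|^2_{L^2(\mu)} .$$

Write $m=f+e$, where $f$ is a bounded Lipschitz function of the first $d$ coordinates. Use (12) with $u(Z)=f(Z_1,\dots,Z_d)$. The sum in (13) is then at most
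$$16\,d\operatorname{Lip}(f)^2h_*^2+9\|e\|^2_{L^2(\mu)} .$$
For fixed $h_*$, $\eta_n(h_*)\to0$ by dominated convergence. Let $n\to\infty$ and then $h_*\to0$. Since such functions $f$ are dense in $L^2(\mu)$, (ii) follows. ∎

**5.4. Proof of Proposition 2.** Let $h\le\sqrt{\lambda_1}$ and $d=d(h)\ge1$. Since $\lambda_{d+1}<h^2$, $(H_\lambda)$ gives $\lambda_k\le C((d+1)/k)^{a_0}h^2$ for $k>d$, and also $h^2>\exp(-C(d+1)^\gamma)$. Consequently, with a new constant $C$,
$$\sum_js_j\le Cd,\qquad\bar I(h)\le I(h)+Cd,\qquad d(h/2)\le Cd,\qquad\ln(1/h)\le Cd^\gamma.\tag{14}$$

**Lemma 3.** *Assume $(H_X)$ and $(H_\lambda)$. For every $p\ge1$ there is $M\ge1$ such that $\eta_n(h)\le2\exp(-p\,d(h)^\gamma)$ whenever $Mh_n\le h\le\sqrt{\lambda_1}$.*

*Proof.* The vector $V=(\sqrt{s_j}\xi_j)_j$ is centred and log-concave, with covariance at most the identity. For such a vector, Paouris' inequality (see Adamczak et al. 2014) gives
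$$\mathbb P\big(|V|>C((\mathbb E|V|^2)^{1/2}+y)\big)\le e^{-y},\qquad y\ge1.$$
The constant is universal, so the bound extends to infinite dimension by truncation. In the Gaussian case, the term $y$ on the left can be replaced by $\sqrt y$.

Take $y=pd^\gamma$. By (14), the first term of (5) is at most $e^{-pd^\gamma}$ for $t=C_pd$. Moreover, $\ln n-I(h)=I(h_n)-I(h)\ge d\ln M$. The second term of (5) is thus at most $\exp((C+C_p-\ln M)d/2)$, which is at most $e^{-pd}$ for large $M$. ∎

By (14), we can choose $p$ so that Lemma 3 gives $\eta_n(h)\le2h^4$. We have $h_n\to0$, and $h_n=n^{-o(1)}$ because $I(h)/\ln(1/h)\to\infty$. For large $n$, the grid $\mathcal H_n$ therefore meets $[Mh_n,2Mh_n]$. Theorem 1(i) completes the proof. ∎

**5.5. Proof of Theorem 2.** The key is a set of large measure that almost all neighbours of its own points avoid by a wide margin. The lemma is proved in Section 5.6.

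**Lemma 4.** *Under the assumptions of Theorem 2, there are a closed set $A$ with $\mu(A)\ge1-\epsilon$ and a constant $c_1>0$ such that*
$$\lim_{r\to0}\ \sup_{x\in A}\ \mathbb P\big(\operatorname{dist}(X,A)<c_1r\ \big|\ X\in B(x,r)\big)=0 .$$
*Moreover, $\varphi^x(r)\ge\exp(-Cr^{-2/(a-1)})$ for $x\in A$ and $r\le1$.*

Take $m=\min\{1,\operatorname{dist}(\cdot,A)^\beta\}$ and fix $x\in A$, so that $m(x)=0$. Write $\widehat m_r(x)=B_r+T_r$, where $B_r$ is the weighted mean of the $m(X_i)$ and $T_r$ is that of the errors.

• **Step 1. The bias is large at every radius.** For every $b>0$,
$$\varphi^x(r)\le e^{r^2/2b^2}\,\mathbb Ee^{-\|X-x\|^2/2b^2}\le e^{r^2/2b^2-I(b)} .$$
Choose $b$ with $I(b)=3\ln n$, and put $r_n^2=2b^2\ln n\asymp(\ln n)^{1-a}$. Then $N_x(r_n)=0$ with probability at least $1-1/n$.

Let $E_n=\{y:\operatorname{dist}(y,A)<c_1r_n\}$. We use the linear bounds in probability for empirical distribution functions (Shorack and Wellner 1986, Section 10.4). They provide a universal $t$ such that, with probability at least $3/4$, for all $r$ with $N_x(r)\ge1$,
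$$\#\{i:X_i\in E_n\cap B(x,r)\}\le t\,n\,\mu(E_n\cap B(x,r)),\qquad N_x(r)\ge n\varphi^x(r)/t .$$

By Lemma 4, there is $r_0>0$ such that $\mu(E_n\cap B(x,r))\le\varphi^x(r)/(2t^2)$ for $r_n\le r\le r_0$. At these radii, at least half of the sample curves in the ball lie outside $E_n$. Hence $B_r\ge c_2r_n^\beta$ for large $n$, where $c_2=c_Kc_1^\beta/(2C_K)$.

For $r>r_0$,
$$B_r\ge\frac{c_K}{C_K\,n}\sum_im(X_i)\mathbf 1_{B(x,r_0)}(X_i),$$
and the right side converges almost surely to a positive constant.

Thus, with probability at least $3/4-o(1)$, $B_r\ge c_2r_n^\beta$ simultaneously for all $r$ with $N_x(r)\ge1$.

• **Step 2. The noise does not cancel the bias.** In case (a), $T_{\widehat r}$ is centred given the curves, so the risk is at least $\mathbb EB_{\widehat r}^2$.

In case (b), order the sample by distance to $x$, and let $S_k$ be the partial sums of the corresponding errors. Abel summation gives
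$$|T_r|\le\frac{C_K}{c_K}\,\frac{\max_{k\le N_x(r)}|S_k|}{N_x(r)} .$$
Doob's inequality on dyadic blocks gives
$$\mathbb E\sup_{N\ge N_0}N^{-2}\max_{k\le N}S_k^2\le16\sigma^2/N_0 .$$
Condition (b) therefore implies $T_{\widehat r}/r_n^\beta\to0$ in probability. In both cases the theorem follows from Step 1. ∎

**5.6. Proof of Lemma 4.** Put $\kappa=\sup_j\lambda_j/\lambda_{2j}<\infty$, $\delta=1/(48\kappa^3)$ and
$$\chi_k(y)=\Big(2^{-k}\sum_{2^k\le j<2^{k+1}}\xi_j(y)^2\Big)^{1/2}.$$
Almost surely, $\chi_k(X)\to1$. For $M$ and $k_0$ large, the closed set
$$A=\{y:\ \chi_k(y)\le M\text{ for all }k,\quad1-\delta\le\chi_k(y)\le\sqrt2\text{ for all }k\ge k_0\}$$
therefore has measure at least $1-\epsilon$. Fix $x\in A$. No constant below depends on $x$.

• **Step 1. From balls to Gaussian weights.** For $b\in(0,1]$, let $Q_b$ be the probability measure proportional to $e^{-\|y-x\|^2/2b^2}\mu(dy)$. Under $Q_b$, the scores are independent with laws $\mathcal N(s_j\xi_j(x),1-s_j)$, where $s_j=s_j(b)$. Its covariance operator is at most $b^2$ times the identity.

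Since $x\in A$ and $(s_j)$ is nonincreasing, $\sum s_j\xi_j(x)^2\le2M^2\sum s_j\le Cb^{-2/a}$. Hence
$$\mathbb E_{Q_b}\|y-x\|^2=b^2\sum_j\big(s_j+s_j(1-s_j)\xi_j(x)^2\big)\le Cb^{2-2/a}.$$
Given $r\le1$, continuity provides $b$ with $\mathbb E_{Q_b}\|y-x\|+2b=r$. It satisfies
$$2b\le r\le Cb^{1-1/a}.\tag{15}$$

By the Gaussian Poincaré inequality, $\|y-x\|$ has variance at most $b^2$ under $Q_b$. Thus $Q_b(r-4b\le\|y-x\|\le r)\ge3/4$. Comparing $d\mu/dQ_b$ on this shell with its maximum on the ball, we obtain, for every Borel set $E$,
$$\mu\big(E\mid B(x,r)\big)\le\tfrac43e^{4r/b}Q_b(E)\le\tfrac43\exp(Cb^{-1/a})\,Q_b(E).\tag{16}$$

The normalising constant of $Q_b$ is $\exp(-\bar I(b)-\frac12\sum s_j\xi_j(x)^2)\ge\exp(-Cb^{-2/a})$, and $\varphi^x(r)$ is at least $3/4$ of it. With (15), this proves the last assertion of the lemma.

• **Step 2. Neighbours have too little energy in one block.** Let $k$ be the least integer with $\bar s:=s_{2^k}\le1/(4\kappa)$. For small $r$, we have $k\ge\max(k_0,1)$ and $2^k\asymp b^{-2/a}$.

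Since $s_j\le\kappa s_{2j}$, we have $\bar s>1/(4\kappa^2)$, and $\bar s/\kappa\le s_j\le\bar s$ throughout the $k$-th block. Therefore
$$\mathbb E_{Q_b}\chi_k^2\le2\bar s^2+1-\bar s/\kappa\le1-\bar s/(2\kappa)\le1-6\delta .$$
It follows that $\mathbb E_{Q_b}\chi_k\le1-3\delta$. Gaussian concentration gives
$$Q_b(\chi_k>1-2\delta)\le\exp(-2^{k-1}\delta^2)\le\exp(-cb^{-2/a}).$$

On the other hand, if $\chi_k(y)\le1-2\delta$, then by (15)
$$\operatorname{dist}(y,A)\ge\delta\,(2^k\lambda_{2^{k+1}})^{1/2}\ge cb^{1-1/a}\ge c_1r .$$
By (16), the conditional probability in the lemma is at most $\frac43\exp(Cb^{-1/a}-cb^{-2/a})$. This tends to zero uniformly in $x$, because $b\le r/2$. ∎

**5.7. Proof of Theorem 3.**

• **Lower bound.** Put $d=d_n$. By the slicing theorem (Klartag and Lehec 2025), a log-concave density on $\mathbb R^d$ with covariance $\Sigma$ is bounded by $C_0^d(\det\Sigma)^{-1/2}$, where $C_0\ge1$ is universal. For Gaussian laws this is immediate. Since $\prod_{j\le d}\sqrt{\lambda_j}=nh_n^d$, the density of $\Pi_dX$ is at most $C_0^d/(nh_n^d)$.

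Set
$$b=\frac{h_n}{e^2C_0\sqrt{2\pi}},\qquad k_i=\exp\big(-\|\Pi_d(X_i-X_0)\|^2/2b^2\big).$$
Then $\mathbb E\sum_{i=1}^nk_i\le e^{-2d}$. The event $\Omega=\{\sum_ik_i\le e^{-d}\}$ thus has probability at least $1/2$.

Let $q=\min\{1+\ln\Lambda,d\}$ and $r=b/\sqrt q\le1$. Consider a smoother with weights $W_i=W^{(i)}(X_0)$ satisfying $\sum|W_i|\le\Lambda$, and let $R$ be its maximal risk.

For every $\omega\in\mathbb H$, the real and imaginary parts of
$$x\mapsto\frac{r^\beta e^{\mathrm i\langle\omega,x\rangle}}{2\max(1,r\|\omega\|)}$$
belong to $\mathcal F_\beta$. The risk dominates the mean squared conditional bias, so
$$\mathbb E\Big|1-\sum_iW_ie^{\mathrm i\langle\omega,X_i-X_0\rangle}\Big|^2\le8r^{-2\beta}(1+r^2\|\omega\|^2)R .$$
Integrate over $\omega\sim\mathcal N(0,\Pi_d/(dr^2))$. Jensen's inequality gives
$$\mathbb E\Big(1-\sum_iW_ik_i^{q/d}\Big)^2\le16r^{-2\beta}R.\tag{17}$$

We may suppose $R\le\sigma^2/4$. Since $\sigma^2\,\mathbb E\sum W_i^2\le R$, the event $\Omega'=\Omega\cap\{\max_i|W_i|\le1\}$ has probability at least $1/4$. On $\Omega'$, we have $|\sum_iW_ik_i^{q/d}|\le e^{-1}$. Indeed, this sum is bounded by $\Lambda e^{-q}$ if $q=1+\ln\Lambda$, and by $\sum_ik_i$ if $q=d$.

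Now (17) gives $R\ge r^{2\beta}/256$, which proves (i).

• **Upper bound.** For $\Lambda<9$, Proposition 2 suffices. For an integer $q\ge1$, define
$$P(y)=\sum_{k=q}^{2q}\binom{2q}ky^k(1-y)^{2q-k}=\sum_{k=q}^{2q}c_ky^k,\qquad\widetilde m_{h,q}=\sum_{k=q}^{2q}c_k\,\widetilde m_{h\sqrt{k/q}} .$$
We have $\sum|c_k|\le\sum_k\binom{2q}k2^{2q-k}\le9^q$. The weights of $\widetilde m_{h,q}$ therefore have $\ell^1$ norm at most $9^q$. Markov's inequality for the binomial law gives
$$0\le1-P(y)\le\min\{1,2(1-y)\},\qquad y\in[0,1].\tag{18}$$

Let $\mathcal T_hf(X_0)=\mathbb E[\,\mathbb E[f(X_0)\mid Z]\mid X_0]$ and $\mathcal T=\sum_kc_k\mathcal T_{h\sqrt{k/q}}$. By Mehler's formula, $\mathcal T_h$ multiplies the Hermite polynomial of multi-index $\alpha$ in the scores by
$$\prod_j(1+h^2/\lambda_j)^{-\alpha_j}=\mathbb Ee^{-h^2G_\alpha}.$$
Here $G_\alpha$ is a sum of independent exponential variables, with $\alpha_j$ terms of mean $1/\lambda_j$ for each $j$. Its law does not depend on $h$. By (18), the corresponding eigenvalue of $\mathrm{Id}-\mathcal T$ satisfies
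$$0\le1-\mathbb EP(e^{-h^2G_\alpha/q})\le\min\Big\{1,\ \frac{2h^2}q\sum_j\frac{\alpha_j}{\lambda_j}\Big\}.$$

The coefficients of a Lipschitz function $f$ in the orthonormal Hermite basis satisfy
$$\sum_\alpha f_\alpha^2\sum_j\frac{\alpha_j}{\lambda_j}\le\operatorname{Lip}(f)^2 .$$
To see this, restrict the sum to multi-indices supported in $\{1,\dots,d\}$. It then equals the mean squared gradient of $\mathbb E[f(X)\mid\Pi_dX]$, a function whose Lipschitz constant is at most that of $f$.

Hence $\mathrm{Id}-\mathcal T$ is a contraction of $L^2(\mu)$, and $\|f-\mathcal Tf\|_2^2\le2h^2\operatorname{Lip}(f)^2/q$. Applying (7) with $r=h/\sqrt q$, we get
$$\|m-\mathcal Tm\|_2\le(1+\sqrt2)(h^2/q)^{\beta/2}.$$

By Jensen's inequality, the right side of (8) also bounds $\mathbb E[(\widetilde m_h(X_0)-\mathcal T_hm(X_0))^2]$. Minkowski's inequality then gives
$$\mathcal R(\widetilde m_{h,q},m)\le12\Big(\frac{h^2}q\Big)^\beta+18(4+\sigma^2)\,81^q\sup_{h\le h'\le2h}\eta_n(h').\tag{19}$$

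It remains to choose $h$ and $q$. For small $h$, put $d'=d(2h)$. By (14), $h^2/d'\ge e^{-C'd'}$, where $C'$ depends only on the spectrum. Take $p=C'+\ln81$, take $M$ from Lemma 3, and set
$$h=Mh_n,\qquad q=\min\{d',\lfloor\log_9\Lambda\rfloor\}.$$
For $n$ beyond a threshold that does not depend on $\Lambda$,
$$81^q\sup_{h\le h'\le2h}\eta_n(h')\le2e^{-C'd'}\le2h^2/q\le2(h^2/q)^\beta .$$
Iterating the third inequality in (14) gives $d'\ge c\,d_n$. Thus $q\ge c'\min\{1+\ln\Lambda,d_n\}$, and (19) proves (ii). ∎
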